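\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Ev}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Sum-of-Squares Complexity of\\ Mixed Integer Change-Point Detection\\ in the Gaussian Level Shift Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prokhorov, Radchenko, Semenov and Skrobotov estimate an unknown number of structural breaks by solving a big-$M$ mixed integer program to proven optimality. We determine how far its relaxation must be strengthened before the relaxation alone supplies the proof. Consider $T$ observations with Gaussian noise and a fixed, positive number of well-separated level shifts of order $J$, where $T^{-1/7}\le J=O(1)$. Let the penalty $\lambda$ lie between a large multiple of $\log T$ and $o(J^2T)$, and let $M$ be at least twice the largest shift. We show that the first exact level of the sum-of-squares hierarchy has order $\sqrt{T/\lambda}+\sqrt\lambda/J$ in probability. Thus even one break of constant size requires a level of order at least $T^{1/4}$, for every such $\lambda$ and $M$. The lower bound also holds for non-polynomial certificates, and the matching upper bound is an explicit construction. We also bound the optimality gap left at lower levels.
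\end{abstract}

\section{Introduction}

Least squares dating of structural breaks is a combinatorial problem. Econometricians usually solve it by dynamic programming \citep{bp}, which handles a penalty on the number of breaks in quadratic time \citep{jackson}, or replace it with a convex fused LASSO problem \citep{qs}. \citet{prss}, henceforth PRSS, take a third route. They write the $\ell_0$-penalized problem as a mixed integer optimization (MIO) problem with one binary variable per date, so that a general-purpose solver returns both an estimate and a proof of its optimality. They establish consistency for a wide range of penalties. Their theory does not address how complicated the proof of optimality has to be.

A standard way to improve an MIO method is to tighten its convex relaxation. For regression with indicator variables, examples include semidefinite and rank-one relaxations \citep{dcl,ag}. The systematic versions of this idea are the hierarchy of \citet{sa} and the sum-of-squares hierarchy of \citet{lasserre} and \citet{parrilo}. Each fixed level has polynomial size, and one might hope that a low level is exact when the breaks are statistically obvious. A different approach is to change the variables. \citet{ndx} study MIO formulations of piecewise linear fitting, and \citet{lga} and \citet{fg} study exact convex reformulations of structured quadratic problems with indicators.

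The closest lower bounds that we know concern specially constructed binary programs. \citet{grigoriev} treats the knapsack problem, \citet{lpwy} treat symmetric quadratic functions, and \citet{klm} exhibit a polynomially solvable scheduling problem that resists order $\sqrt n$ levels. \citet{kpw} obtain upper bounds for related problems from Chebyshev polynomials. We know of no earlier determination of the level needed for change-point estimation on data sampled from the statistical model.

In this paper we find that level, up to constant factors, for the PRSS program in the Gaussian level shift model. With a fixed number of well-separated breaks of order $J$, and under Assumptions A1 and A2 below, it is
\[
\sqrt{T/\lambda}+\sqrt{\lambda}/J .
\]
The first term is the cost of proving that the noise does not justify an extra break. The second is the cost of proving that a true break must be paid for in full. Raising the penalty lowers one cost and raises the other. For shifts of constant size the best compromise is $\lambda\asymp\sqrt T$, and the level is then of order $T^{1/4}$.

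The lower bounds use the symmetrization of \citet{mp}, the Markov inequality argument of \citet{ez} and \citet{ns}, and evaluation at a fractional count as in \citet{grigoriev}. These tools do not apply directly, because an added jump moves all later fitted values and makes the objective too large. We cancel such jumps with a second random family of jumps and average over that family \emph{before} squaring. The upper bound combines Chebyshev polynomials with the multilevel hat functions of \citet{bpx}. Errors made at one scale are corrected at the next, which avoids logarithmic losses.

Section~\ref{sec:method} defines the program and the certificates. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Methodology}\label{sec:method}

We work with the level shift model
\[
y_t=\beta_t^*+u_t,\qquad t=1,\dots,T,
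\]
which is the PRSS regression with $x_t=1$ and the model of their first application. A \emph{date} $t\in\{1,\dots,T-1\}$ is the boundary between observations $t$ and $t+1$. The vector $\beta^*$ changes only at the dates $\tau_1<\dots<\tau_{m^*}$, by nonzero amounts $J_1,\dots,J_{m^*}$.

Write $\theta_t=\beta_{t+1}-\beta_t$. The PRSS program minimizes
\[
f(\beta,z)=\|y-\beta\|^2+\lambda\sum_{t=1}^{T-1}z_t
\]
over the set $\F$ given by
\begin{equation}\label{eq:con}
-Mz_t\le\theta_t\le Mz_t,\qquad z_t+z_{t+1}\le1,\qquad z_t\in\{0,1\}.
\end{equation}
We denote the minimum by $f^*$ and identify $z$ with the set $\{t:z_t=1\}$.

A function on $\F$ has \emph{order} at most $d$ if it is a finite sum of terms, each depending only on $\beta_1$ and on the pairs $(z_t,\theta_t)$ at no more than $d$ dates. The dates need not be adjacent, and the terms need not be polynomials. Every polynomial of degree $d$ in $(\beta,z)$ has order at most $d$. A \emph{certificate of order $d$} for the bound $f\ge\ell$ is an identity
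\begin{equation}\label{eq:cert}
f-\ell=\sum_i g_i^2\quad\text{on }\F,
\end{equation}
with finitely many $g_i$, each of order at most $d$. Let $\ell_d$ be the supremum of the bounds certified at order $d$, and let $\Delta_d=f^*-\ell_d$ be the optimality gap. Let $d^*$ be the least $d\ge1$ at which $f^*$ itself is certified.

\begin{remark}\label{rem:cover}
Level $d$ of the Lasserre hierarchy, in its sum-of-squares form, seeks an identity $f-\ell=\sum_i g_i^2\pi_i$ modulo the equations $z_t^2=z_t$. Each $\pi_i$ is $1$, $Mz_t\pm\theta_t$ or $1-z_t-z_{t+1}$, and each term has degree at most $2d$. Let $d_{\rm L}$ be the first level that certifies $f^*$. Because $g_i\sqrt{\pi_i}$ has order at most $d+1$, we have $d^*\le d_{\rm L}+1$. If products of constraints are allowed, as in the Sherali--Adams hierarchy, the order is at most $4d$. A certificate of order $d$ may also use every valid inequality $\pi\ge0$, linear or not, that involves at most $d$ dates, since $\sqrt\pi$ has order at most $d$.
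\end{remark}

\begin{remark}
The order measures the strength of a relaxation in the PRSS variables. It does not bound the running time of all algorithms: dynamic programming, formulations with a variable for every interval, and unrestricted branching are outside its scope. It also matters that the number of breaks is left free. If $\sum_tz_t\le\bar m$ is added to (\ref{eq:con}), then inclusion--exclusion shows that every function on the feasible set has order at most $\bar m$.
\end{remark}

\section{Asymptotic properties}\label{sec:theory}

Let $I_{\min}$ be the length of the shortest regime, and let $J_{\min}$ and $J_{\max}$ be the smallest and largest of the $|J_j|$. The jumps, $\lambda$ and $M$ are nonrandom and may depend on $T$.

\medskip\noindent\textbf{Assumption A1.}
\begin{enumerate}
\item[(i)] The errors $u_t$ are independent $N(0,1)$, $m^*$ is fixed, and $I_{\min}/T$ is bounded away from zero.
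\item[(ii)] If $m^*\ge1$, then $J_{\max}=O(1)$, $J_{\max}/J_{\min}=O(1)$ and $J_{\min}\ge T^{-1/7}$.
\end{enumerate}

\noindent\textbf{Assumption A2.}
\begin{enumerate}
\item[(i)] $\lambda\ge C_0\log T$, where $C_0$ is a sufficiently large constant that depends only on the constants in A1.
\item[(ii)] If $m^*\ge1$, then $\lambda=o(J_{\min}^2T)$ and $M\ge2J_{\max}$. If $m^*=0$, then $\lambda=o(T)$ and $\lambda=o(M\sqrt T)$.
\end{enumerate}

For $m^*\ge1$, this range of $\lambda$ contains the range in Theorem 1 of PRSS. The constant $M$ may stay bounded or grow at any rate. We write $X_T\asymp_p a_T$ if both $X_T/a_T$ and $a_T/X_T$ are $O_p(1)$.

\begin{theorem}\label{thm:level}
Suppose that Assumptions A1 and A2 hold. Let
\[
\rho_T=\sqrt{T/\lambda}+\sqrt\lambda/J_{\min},
\]
with the second term omitted if $m^*=0$. Then $d^*\asymp_p\rho_T$ and $d_{\rm L}\asymp_p\rho_T$.
\end{theorem}
\noindent\textit{Proof:} See Appendix D.

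\begin{remark}
If $m^*\ge1$, then $\rho_T\ge2T^{1/4}J_{\min}^{-1/2}$, with equality at $\lambda=J_{\min}\sqrt T$. For jumps of constant size, a penalty of order $\log T$ requires a level of order $\sqrt{T/\log T}$, and a penalty of order $\sqrt T$ requires $T^{1/4}$. The information criterion of PRSS adds $T^{-1/2}$ per break to the logarithm of the residual variance. To first order this is a penalty $\lambda\asymp\sqrt T$, which is already the most favorable order.
\end{remark}

\begin{remark}
Under A1 and A2, the order of the level does not depend on $M$. The condition $\lambda=o(M\sqrt T)$ for $m^*=0$ cannot be dropped. Indeed, if $\lambda\ge2M\max_t|\sum_{s\le t}(y_s-\bar y)|$, summation by parts gives an exact certificate of order one.
\end{remark}

The next result measures how much a certificate of lower order loses.

\begin{theorem}\label{thm:gap}
Suppose that Assumptions A1 and A2 hold. Let $d=d_T\ge1$ be nonrandom and put $\mu=d\sqrt\lambda+\lambda/M$. There are constants $c>0$ and $d_0$ with the following properties.
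\begin{enumerate}
\item[(a)] If $\mu=o(\sqrt T)$, then $P(\Delta_d\ge cT/\mu^2)\to1$.
\item[(b)] If $m^*\ge1$ and $d\le c\sqrt\lambda/J_{\min}$, then $P(\Delta_d\ge\lambda/4)\to1$.
\item[(c)] If $d\ge d_0$, then $\Delta_d\le m^*\lambda+O_p(1+T/\mu^2)$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof:} See Appendix C.

\begin{remark}
When all three parts apply, $\Delta_d\asymp_p T/\mu^2+\lambda$. The continuous relaxation of (\ref{eq:con}) charges a jump the fused LASSO price $(\lambda/M)|\theta_t|$, and $\mu$ plays the role of this weight at order $d$. If $M$ and the jumps are of constant size, then $\mu\asymp\lambda$ throughout the range in (b). Raising $d$ from $d_0$ to a small multiple of $\sqrt\lambda$ then improves the gap by at most a constant factor.
\end{remark}

\section{Conclusion}\label{sec:concl}

In the Gaussian level shift model, under Assumptions A1 and A2, the sum-of-squares hierarchy for the PRSS program becomes exact at a level of order $\sqrt{T/\lambda}+\sqrt\lambda/J_{\min}$. With at least one break, no admissible penalty or big-$M$ constant brings this below order $T^{1/4}$. Exact convex relaxations of this estimator must therefore use features that involve many dates at once, such as the indicator that a long interval contains no break. We have not determined the constants, or the level needed when the number of breaks grows.

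\section*{Appendices}

Throughout, $T$ is sufficiently large and $m=m^*$. The letter $C$ denotes a constant that may change from line to line and depends at most on the constants in A1.

\subsection*{Appendix A: Two certified inequalities}

Let $\V\supset\F$ be the set defined by $z_t\in\{0,1\}$ and $(1-z_t)\theta_t=0$ for all $t$. We write $P\preceq Q$ \emph{at degree $D$} if $Q-P$ coincides on $\V$ with a sum of squares of polynomials in $(\beta,z)$ of degree at most $D$. Adding such relations does not raise the degree. Multiplying one by a sum of squares adds the degrees. Substituting polynomials of degree at most $D$ into a nonnegative quadratic form gives a relation at degree $D$.

\begin{lemma}\label{lem:uni}
Let $i\in\{1,2\}$ and $n>i$. Let $W$ be a set of at most $n$ dates, put $N=\sum_{t\in W}z_t$, and let the polynomial $P$ be nonnegative on $[i,n]$. Then $P(N)\prod_{t\in S}z_t\succeq0$ for each $S\subset W$ with $|S|=i$. If $P$ also vanishes at $0,\dots,i-1$, then $P(N)\succeq0$. Both relations hold at degree $\deg P+C$.
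\end{lemma}

\begin{proof}
By the Markov--Luk\'acs theorem, $P(x)=s_0(x)+(x-i)(n-x)s_1(x)$, where $s_0$ and $s_1$ are sums of squares and both terms have degree at most $\deg P+1$. Put $z_S=\prod_{t\in S}z_t$. On $\V$ we have $z_S=z_S^2$ and
\[
z_S(N-i)(n-N)=z_S^2\Big(\sum_{t\in W\setminus S}z_t^2\Big)\Big(n-|W|+\sum_{t\in W}(1-z_t)^2\Big).
\]
This proves the first claim. For the second, apply the first to the polynomial $P(x)/\binom xi$ and use $\binom Ni=\sum_{|S|=i}z_S$.
\end{proof}

For $n\ge2$ and fixed $\epsilon>0$ there is a polynomial $\kappa$ of degree $O(\sqrt n)$ with
\begin{equation}\label{eq:kappa}
\kappa(0)=1,\qquad |\kappa|\le\epsilon\ \text{ on }[1,n].
\end{equation}
It is a Chebyshev polynomial evaluated at $(n+1-2x)/(n-1)$ and normalized at $x=0$.

For an interval $I$ of observations, let $N_I$ be the sum of $z_t$ over the dates with $t,t+1\in I$. For $r\in\mathbb R^I$, let $R(r)$ be the largest absolute partial sum of $r$. Put $\omega=\lceil\log_2|I|\rceil$. Form $\tilde r\in\mathbb R^{2^\omega}$ by inserting a zero after each of the first $2^\omega-|I|$ entries of $r$. Each position lies in the support of $\omega$ orthonormal, mean-zero Haar vectors. Let $\Gamma(r)^2$ be the maximum, over positions, of the sum of squares of the corresponding $\omega$ Haar coefficients of $\tilde r$. Then $\Gamma$ is a seminorm and $\Gamma(r)\le\|r\|$.

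\begin{lemma}\label{lem:null}
Let $r\in\mathbb R^I$ sum to zero, let $b\in\mathbb R$, and put $h_t=\beta_t-b$ for $t\in I$. For every $D\ge1$,
\[
2\ip rh\preceq\tfrac12\|h\|^2+512\big\{\Gamma(r)^2+R(r)^2/D^2\big\}N_I
\]
at degree $CD$. If $D^2\ge|I|$, the term $R(r)^2/D^2$ can be omitted.
\end{lemma}

\begin{proof}
Form $\tilde h$ by repeating each of the first $2^\omega-|I|$ entries of $h$. Number the dates of the padded sequence $1,\dots,2^\omega-1$, and set $z_s=0$ between an entry and its copy. Then $\ip rh=\ip{\tilde r}{\tilde h}$ and $\|\tilde h\|^2\preceq2\|h\|^2$. Let $Y(s)=\sum_{t\le s}\tilde r_t$, so that $Y(0)=Y(2^\omega)=0$. We construct a function $F(s)$, polynomial in $z$, that agrees with $Y$ at all breaks.

\emph{Construction.} Put $\omega_0=\min\{\omega,\lceil\log_2D^2\rceil\}$. For $0\le i\le\omega_0$ and $0<k<2^{\omega-i}$, let
\[
\Lambda_{ik}(s)=(1-|2^{-i}s-k|)_+,\qquad W_{ik}=\{s:\Lambda_{ik}(s)>0\}.
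\]
Put $\kappa_{0k}=1-z_k$. For $i\ge1$ put $\kappa_{ik}=\kappa(\sum_{s\in W_{ik}}z_s)$, with $n=2^{i+1}$ and $\epsilon=1/4$ in (\ref{eq:kappa}). Then
\begin{equation}\label{eq:kprop}
(1-\kappa_{ik})^2\preceq2\sum_{s\in W_{ik}}z_s,\qquad
z_s\kappa_{ik}^2\preceq z_s/16\quad(s\in W_{ik})
\end{equation}
at degree $C2^{i/2}$. This is immediate for $i=0$ and follows from Lemma~\ref{lem:uni} otherwise. Starting from $F^{\omega_0+1}=0$, define
\[
e_{ik}=(Y-F^{i+1})(k2^i),\qquad F^i=F^{i+1}+\sum_k(1-\kappa_{ik})e_{ik}\Lambda_{ik},\qquad F=F^0.
\]
All these polynomials have degree at most $C\sum_{i\le\omega_0}2^{i/2}\le CD$.

The function $Y-F$ vanishes at both ends and equals $(1-z_s)e_{0s}$ at an interior point $s$. Write $\nabla F(s)=F(s)-F(s-1)$. Summation by parts gives $\ip{\tilde r-\nabla F}{\tilde h}=0$ on $\V$. Hence
\begin{equation}\label{eq:cs}
2\ip rh\preceq\tfrac14\|\tilde h\|^2+4\|\nabla F\|^2\preceq\tfrac12\|h\|^2+4\|\nabla F\|^2 .
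\end{equation}

\emph{The coefficients.} For even $k$ put $\xi_{ik}=0$, and for odd $k$ put
\[
\xi_{ik}=Y(k2^i)-\tfrac12\{Y((k-1)2^i)+Y((k+1)2^i)\}.
\]
For odd $k$, the number $2^{1-i}\xi_{ik}^2$ is a squared Haar coefficient of $\tilde r$. Since $F^{i+1}$ is linear between consecutive multiples of $2^{i+1}$, for $i<\omega_0$ we have
\[
e_{ik}=\xi_{ik}+\tfrac12(\kappa e)_{i+1,\lfloor k/2\rfloor}+\tfrac12(\kappa e)_{i+1,\lceil k/2\rceil}.
\]
Here $(\kappa e)_{ik}=\kappa_{ik}e_{ik}$, and terms at the two ends are zero. The window of each interior node on the right contains $W_{ik}$.

Fix a date $s$. Let $\xi_i=\xi_{ik}$ for the unique odd $k$ with $s\in W_{ik}$, and $\xi_i=0$ if there is none. Define numbers
\[
E_{\omega_0}(s)=R(r)^2\,\mathbf 1\{\omega_0<\omega\},\qquad E_i(s)=2\xi_i^2+E_{i+1}(s)/8 .
\]
Use $(\xi+a/2+a'/2)^2\le2\xi^2+a^2+a'^2$ and the second relation in (\ref{eq:kprop}). Downward induction on $i$ gives
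\[
z_se_{ik}^2\preceq z_sE_i(s)\qquad\text{whenever }s\in W_{ik}.
\]
Each step adds relations of degree $CD$, so the degree remains $CD$. Moreover, $2^{-i}E_i=2^{1-i}\xi_i^2+\frac14\,2^{-(i+1)}E_{i+1}$, and so
\[
\sum_i2^{-i}E_i(s)\le\tfrac43\big\{\Gamma(r)^2+R(r)^2/D^2\big\}.
\]
The last term is absent if $\omega_0=\omega$, which holds when $D^2\ge|I|$.

\emph{The energy.} For real $c_{ik}$, put $v_i=\sum_kc_{ik}\Lambda_{ik}$ and $a_i^2=2^{-i}\sum_kc_{ik}^2$. Let $i\ge j$. Then $\ip{\nabla v_i}{\nabla v_j}$ is $2^{-i}$ times the inner product of the increments of $v_i$ and $v_j$ along the grid of mesh $2^i$. Therefore $|\ip{\nabla v_i}{\nabla v_j}|\le4\cdot2^{-(i-j)/2}a_ia_j$. Summing gives $\|\sum_i\nabla v_i\|^2\le24\sum_ia_i^2$.

Substitute $c_{ik}=(1-\kappa_{ik})e_{ik}$ and use the first relation in (\ref{eq:kprop}). Each date lies in at most two windows per level, so
\[
\|\nabla F\|^2\preceq48\sum_{i,k}2^{-i}\sum_{s\in W_{ik}}z_se_{ik}^2
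\preceq128\big\{\Gamma(r)^2+R(r)^2/D^2\big\}N_I .
\]
Together with (\ref{eq:cs}), this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:break}
Let $I=\{\tau-n+1,\dots,\tau+n\}$ with $n\ge2$. Suppose that the only change of $\beta^*$ within $I$ is a jump $J$ at $\tau$. Then, at degree $C\sqrt n$,
\[
\|\beta-\beta^*\|_I^2\succeq\tfrac12nJ^2(1-N_I).
\]
\end{lemma}

\begin{proof}
Let $b$ be the mean of $\beta^*$ on $I$, let $r=\beta^*-b$, and put $A=\|r\|^2=nJ^2/2$. Lemma~\ref{lem:null} with $D^2=2n$ gives $\|\beta-\beta^*\|_I^2\succeq A(1-512N_I)$.

Take $\kappa$ from (\ref{eq:kappa}) for $[1,2n]$ with $\epsilon=1/100$, and put $s=(\kappa-\kappa(1))/(1-\kappa(1))$. Then $s(0)=1$, $s(1)=0$ and $s^2\le1/1024$ on $[1,2n]$. Lemma~\ref{lem:uni} with $i=1$ gives $s(N_I)^2\preceq1$. The polynomial $s(x)^2(1-512x)+x-1$ vanishes at $0$ and $1$ and is nonnegative on $[2,2n]$, so Lemma~\ref{lem:uni} applies to it with $i=2$. Hence
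\[
\|\beta-\beta^*\|_I^2\succeq s(N_I)^2\|\beta-\beta^*\|_I^2\succeq As(N_I)^2(1-512N_I)\succeq A(1-N_I).\qedhere
\]
\end{proof}

\subsection*{Appendix B: An exact certificate}

Let $u_I$ be the restriction of $u$ to $I$, and let $\bar u_I$ be its mean. Let $\Ev$ be the event that
\[
|I|\bar u_I^2\le16\log T\quad\text{and}\quad\Gamma(u_I)^2\le16\log T\qquad\text{for every interval }I .
\]
Each sum in the definition of $\Gamma(u_I)^2$ is stochastically dominated by $\chi^2_\omega$, and $P(\chi^2_\omega>x)\le2^{\omega/2}e^{-x/4}$. There are at most $2T^3$ such sums, and $2^\omega\le2T$. Also $|I|\bar u_I^2\sim\chi^2_1$. A union bound gives $P(\Ev)\to1$.

Put $U=\max_t|\sum_{s\le t}u_s|$, which is $O_p(\sqrt T)$. On $\Ev$,
\begin{equation}\label{eq:noise}
\Gamma(u_I-\bar u_I)^2\le64\log T,\qquad R(u_I-\bar u_I)\le4U .
\end{equation}
The true signal is feasible, so
\begin{equation}\label{eq:truth}
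f^*\le\|u\|^2+m\lambda .
\end{equation}

\begin{lemma}\label{lem:exact}
Under A1 and A2, the following statements hold on $\Ev$, with $C_1$ depending only on $m$.
\begin{enumerate}
\item[(i)] $f^*\ge\|u\|^2+m\lambda-C_1\log T$.
\item[(ii)] $f\succeq f^*$ at degree $C(\rho_T+U/\sqrt\lambda)$.
\item[(iii)] Every break of every minimizer is within $o(T)$ of a true break. In particular, a minimizer has no breaks if $m=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be a sufficiently large constant multiple of $\rho_T+U/\sqrt\lambda$. Put $\lambda_0=2^{15}\log T$, which is at most $\lambda/2$ by A2. If $m=0$, all windows below are absent.

\textbf{Step 1: a nearly exact bound.} Put $h=\beta-\beta^*$ and $n=\lceil8\lambda/J_{\min}^2\rceil=o(T)$. Let $I_j=\{\tau_j-n+1,\dots,\tau_j+n\}$. Split the sample into the $2m$ halves of these windows and the $m+1$ remaining intervals. On each piece $I$ the signal is constant. Lemma~\ref{lem:null} and the relation $2\bar u_I\sum_{t\in I}h_t\preceq\frac18\|h\|_I^2+8|I|\bar u_I^2$ give
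\[
2\ip uh_I\preceq\tfrac58\|h\|_I^2+\lambda_IN_I+128\log T
\]
at degree $CD$. By (\ref{eq:noise}), we can take $\lambda_I=\lambda_0$ on the half-windows, where $D^2\ge|I|$, and $\lambda_I=\lambda$ on the other pieces. Therefore
\[
f\succeq\|u\|^2+\tfrac38\|h\|^2+(\lambda-\lambda_0)\sum_jN_{I_j}-128(3m+1)\log T .
\]
Since $nJ_j^2/2\ge4\lambda$, Lemma~\ref{lem:break} gives $\frac14\|h\|_{I_j}^2\succeq(\lambda-\lambda_0)(1-N_{I_j})$. Thus, at degree $CD$,
\begin{equation}\label{eq:near}
f\succeq\|u\|^2+m\lambda+\tfrac18\|h\|^2-C_1\log T .
\end{equation}
This proves (i).

\textbf{Step 2: conditioning near the true breaks.} Put $w=\lceil17C_1\log T/J_{\min}^2\rceil$, $\W_j=\{t:|t-\tau_j|<w\}$ and $\W=\bigcup_j\W_j$. The bound $J_{\min}\ge T^{-1/7}$ gives $|\W|=o(\rho_T)$ and $wJ_{\max}=o(\sqrt T)$. For $a\subset\W$ let
\[
\chi_a=\prod_{t\in a}z_t\prod_{t\in\W\setminus a}(1-z_t).
\]
On $\V$ we have $\chi_a=\chi_a^2$ and $\sum_a\chi_a=1$. It is enough to certify $\chi_a(f-f^*)\succeq0$ for each $a$.

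Suppose first that $a$ misses some $\W_j$. Where $\chi_a=1$, the vector $\beta$ is constant on the $2w$ observations around $\tau_j$. Their contribution to $\|h\|^2$ is $2w(\beta_{\tau_j}-b)^2+wJ_j^2/2$, where $b$ is the average of the two adjacent true levels. By (\ref{eq:truth}) and (\ref{eq:near}),
\begin{equation}\label{eq:case1}
\chi_a(f-f^*)\succeq\chi_a\big(wJ_j^2/16-C_1\log T\big),
\end{equation}
and the constant in parentheses is positive.

Suppose next that $a$ meets every $\W_j$. Let $\beta^a$ be the unconstrained least squares fit with break dates $a$. We claim that $f(\beta^a,a)\ge f^*$. If $|a|=m$, each fitted level is within $O(wJ_{\max}/T+\sqrt{\log T/T})=o(J_{\min})$ of the true level. The fit is then feasible, which proves the claim. If $|a|>m$, adding the true dates to $a$ can only lower the residual sum of squares. On $\Ev$ this gives
\[
f(\beta^a,a)\ge\|u\|^2-16(|a|+m+1)\log T+\lambda|a|\ge\|u\|^2+m\lambda\ge f^* .
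\]

On each segment $I$ defined by $a$, the signal differs from a constant at no more than $2w$ observations, and by at most $J_{\max}$. So $r=(y-\beta^a)_I$ satisfies
\[
\Gamma(r)\le8\sqrt{\log T}+\sqrt{2w}\,J_{\max}\le C\sqrt{\log T},\qquad R(r)\le4U+4wJ_{\max}.
\]
For $C_0$ large enough, Lemma~\ref{lem:null} gives $2\ip r{\beta-\beta^a}_I\preceq\|\beta-\beta^a\|_I^2+\frac12\lambda N_I$ at degree $CD$. Expand $f$ around $\beta^a$ and sum over segments to obtain
\begin{equation}\label{eq:case2}
\chi_a(f-f^*)\succeq\tfrac12\lambda\,\chi_a\sum_{t\notin a}z_t .
\end{equation}
Relations (\ref{eq:case1}) and (\ref{eq:case2}) hold at degree $CD+|\W|$, which proves (ii). They also show that a minimizer has no break outside $\W$, which proves (iii).
\end{proof}

\subsection*{Appendix C: Proof of Theorem~\ref{thm:gap}}

\textbf{Preliminaries}

The first lemma is a version of the argument of \citet{ez}.

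\begin{lemma}\label{lem:markov}
Let $p$ be a scalar or vector polynomial of degree at most $D$, where $D\ge1$, and let $n\ge8D^2$ be an integer. If $\|p(k)\|\le A$ for $k=2,\dots,n$, then $\|p\|\le2A$ and $\|p'\|\le4AD^2/n$ on $[0,n]$.
\end{lemma}

\begin{proof}
Taking inner products with unit vectors reduces the claim to the scalar case. Let $a$ and $a'$ be the maxima of $|p|$ and $|p'|$ on $[0,n]$. Then $a\le A+2a'$, and Markov's inequality gives $a'\le2D^2a/n\le a/4$. Both bounds follow.
\end{proof}

Fix $n\ge2$. The \emph{cell at $t$} consists of the two interleaved sets of dates
\[
A=\{t+2,t+6,\dots,t+4n-2\},\qquad A'=A+2 .
\]
Let $\mathbf 1_{>s}\in\mathbb R^T$ be the unit step at date $s$. Let $v$ and $v'$ be its averages over $s\in A$ and $s\in A'$. The vector $v-v'$ equals $1/n$ at $2n$ observations and is zero elsewhere. It is an average of indicators of intervals of length two, so on $\Ev$
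\begin{equation}\label{eq:vv}
|\ip u{v-v'}|\le\sqrt{32\log T}.
\end{equation}

Take $(\beta^0,z^0)\in\F$ and $K$ cells $(A_i,A_i')$. Suppose that no date of a cell equals or is adjacent to a date of $z^0$ or of another cell. Take jump sizes $\eta_i,\eta_i'\in[-M,M]$. For subsets $x_i\subset A_i$ and $x_i'\subset A_i'$, the point
\begin{equation}\label{eq:point}
z=z^0\cup\bigcup_i(x_i\cup x_i'),\qquad
\beta=\beta^0+\sum_i\Big(\eta_i\sum_{s\in x_i}\mathbf 1_{>s}-\eta_i'\sum_{s\in x_i'}\mathbf 1_{>s}\Big)
\end{equation}
is feasible. Choose the subsets independently and uniformly, subject to $|x_i|=k$ and $|x_i'|=j$ for all $i$. By the hypergeometric variance formula, the expectation of $f$ is
\begin{align}
\Phi(k,j)={}&\lambda|z^0|+\lambda K(k+j)+\Big\|y-\beta^0-\sum_i(k\eta_iv_i-j\eta_i'v_i')\Big\|^2\notag\\
&+\nu\sum_i\big\{\eta_i^2k(n-k)+\eta_i'^2j(n-j)\big\},\label{eq:Phi}
\end{align}
where $\nu=2(n+1)/(3n)\le1$. We regard $\Phi$ as a polynomial in real $k$ and $j$.

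\begin{lemma}\label{lem:Q}
Suppose that $f\ge\ell$ has a certificate of order $d\ge1$ and that $n\ge2d$. Then there is a polynomial $Q(k,j)$ of total degree at most $2d$ such that
\begin{enumerate}
\item[(i)] $0\le Q(k,j)\le\Phi(k,j)-\ell$ for $k,j\in\{0,\dots,n\}$;
\item[(ii)] $Q(k,0)=\Phi(k,0)-\ell$ for all real $k$;
\item[(iii)] $Q(0,j)=\|\bar G(j)\|^2$ for all real $j$, where $\bar G$ is a vector polynomial of degree at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G(x,x')$ be the vector of the functions $g_i$ in (\ref{eq:cert}), evaluated at (\ref{eq:point}). There $\beta_1$ is fixed, and each pair $(z_t,\theta_t)$ depends on at most one membership indicator. So $G$ is a multilinear polynomial of degree at most $d$ in these indicators.

Consider a product of distinct indicators, $s_i$ of which belong to $A_i$. Its expectation is $\prod_i\binom k{s_i}/\binom n{s_i}$, a polynomial in $k$ of degree $\sum_is_i$. The same holds for the sets $A_i'$ and $j$. Thus $E_{x'}G(x,x')$ is a polynomial of total degree at most $d$ in $(x,j)$, and
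\[
Q(k,j)=E_x\big\|E_{x'}G(x,x')\big\|^2
\]
is a polynomial of total degree at most $2d$. Jensen's inequality and $\|G\|^2=f-\ell$ give (i). For $j=0$ the inner average is trivial, so (ii) holds at $n+1>2d$ integers and hence identically. For $k=0$ the outer average is trivial, which gives (iii).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
We work on $\Ev$. In parts (a) and (b), $\ell$ is any bound certified at order $d$, and $\Delta=f^*-\ell\ge0$.

\medskip\noindent\textbf{Part (a).} Put
\[
n=32d^2,\qquad H=\min\{M/2,\sqrt\lambda/d\},\qquad L=\lceil(C_2\lambda/H)^2\rceil,
\]
where $C_2\ge1$ is chosen below. The constants $C$ in this part do not depend on $C_2$. We have $L\asymp\mu^2$ and $L\ge\lambda d^2\ge8n$.

Place $B=\lfloor I_{\min}/(6L)\rfloor$ consecutive blocks of length $3L$ at the start of the sample. Then $B\asymp T/\mu^2\to\infty$. Let $(\beta^0,z^0)$ be a minimizer and put $r=y-\beta^0$. By Lemma~\ref{lem:exact}(iii), $z^0$ has no date in or next to the blocks, and $r-u$ is constant on them.

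In block $b$, place three cells at offsets $0$, $L$ and $2L$, and put $\psi_b=v_{b1}-2v_{b2}+v_{b3}$. This vector is supported in the block and sums to zero. Its entries lie in $[-1,1]$, and at least $2(L-4n)\ge L$ of them equal $\pm1$. Hence the variables $Z_b=\ip u{\psi_b}$ are independent centered normals with variances in $[L,3L]$, and $\ip r{\psi_b}=Z_b$.

Give the three cells the jump sizes $\eta=\eta'=(H,-2H,H)\,\mathrm{sign}(Z_b)$. Put $\psi=\sum_i\eta_iv_i$, $\psi'=\sum_i\eta_iv_i'$ and $X=BH\sqrt L$. Then $\ip r\psi=H\sum_b|Z_b|$. Since $\sqrt{2/\pi}>3/4$, Chebyshev's inequality shows that, with probability tending to one,
\[
\tfrac34X\le\ip r\psi\le2X .
\]
The vector $\psi'$ also sums to zero. From (\ref{eq:vv}) and $H\le\sqrt\lambda/d$ we obtain
\[
|\ip r{\psi-\psi'}|+n\|\psi-\psi'\|^2+n\sum_i\eta_i^2\le C\lambda B,\qquad\|\psi'\|^2\le3X^2/B .
\]
Also $X/B\ge C_2\lambda\ge1$. Substituting into (\ref{eq:Phi}) gives $\Phi(0,0)=f^*$ and, for $1\le k,j\le n$,
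\begin{equation}\label{eq:three}
\begin{gathered}
\Phi(k,k)\le f^*+C\lambda Bk,\qquad\Phi(0,j)\le f^*+Cj^2X^2/B,\\
\partial_k\Phi(0,0)\le C\lambda B-\tfrac32X .
\end{gathered}
\end{equation}

We may assume $\Delta\le B$, as otherwise there is nothing to prove. Take $Q$ and $\bar G$ from Lemma~\ref{lem:Q} and put $q(k)=Q(k,k)$. Then $q(0)=\|\bar G(0)\|^2=\Delta$. By Lemma~\ref{lem:Q}(i) and (\ref{eq:three}), at the integers $1,\dots,n$ we have
\[
\Big|\frac{q(k)-q(0)}k\Big|\le C\lambda B,\qquad\Big\|\frac{\bar G(j)-\bar G(0)}j\Big\|\le\frac{CX}{\sqrt B}.
\]
Both quotients are polynomials. Lemma~\ref{lem:markov} with $D=2d$ gives $|q'(0)|\le C\lambda B$ and $\|\bar G'(0)\|\le CX/\sqrt B$.

By parts (ii) and (iii) of Lemma~\ref{lem:Q},\[
q'(0)=\partial_k\Phi(0,0)+2\ip{\bar G(0)}{\bar G'(0)} .
\]
Consequently $\frac32X\le C\lambda B+CX\sqrt{\Delta/B}$. Choose $C_2\ge2C$, so that $C\lambda B\le X/2$. Then $\Delta\ge B/C^2$, which proves (a).

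\medskip\noindent\textbf{Part (b).} Let $\tau$ be a true date whose jump $J$ has $|J|=J_{\min}$. Remove this break from the truth: let $\beta^0=\beta^*-J\mathbf 1_{>\tau}$, and let $z^0$ consist of the other true dates. Let $n$ be the largest even integer with $nJ^2\le\lambda/200$. Then $n=o(T)$, and $n\ge600d^2$ if $c$ is small enough.

Use one cell, at $\tau$, with $\eta=2J$ and $\eta'=J$. On the line $j=2k-1$, the added jumps sum to $J$. The vector inside the norm in (\ref{eq:Phi}) is then $u+\delta_k$, where
\[
\delta_k=J(\mathbf 1_{>\tau}-v')-2Jk(v-v') .
\]
For $0\le k\le n/2$, the vector $\delta_k$ has at most $4n$ nonzero entries, each at most $|J|$ in absolute value. Each of $\mathbf 1_{>\tau}-v$ and $\mathbf 1_{>\tau}-v'$ is an average of indicators of intervals of length at most $4n$. Its inner product with $u$ is therefore at most $8\sqrt{n\log T}$ in absolute value.

Suppose that $\Delta\le\lambda/4$, and put $q(k)=Q(k,2k-1)$. Since $\delta_{1/2}=J(\mathbf 1_{>\tau}-v)$,
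\[
\Phi(\tfrac12,0)\le\|u\|^2+(m-\tfrac12)\lambda+6nJ^2+16|J|\sqrt{n\log T}\le f^*-0.4\lambda .
\]
The last step uses Lemma~\ref{lem:exact}(i) and a large $C_0$. By Lemma~\ref{lem:Q}(ii),
\begin{equation}\label{eq:half}
q(\tfrac12)\le-0.15\lambda .
\end{equation}

For integers $1\le k\le n/2$, formulas (\ref{eq:vv}) and (\ref{eq:Phi}) bound $\Phi(k,2k-1)-\|u\|^2-m\lambda$ by
\[
(3k-2)\lambda+(4+6k)nJ^2+16|J|\sqrt{n\log T}+4k|J|\sqrt{32\log T}\le4\lambda k .
\]
Hence $0\le q(k)\le5\lambda k$ at these integers. The polynomial $p(k)=\{q(k)-q(1)\}/(k-1)$ thus satisfies $|p(k)|\le10\lambda$ for $k=2,\dots,n/2$. Lemma~\ref{lem:markov} gives $|p'|\le320\lambda d^2/n$ on $[0,n/2]$.

Finally, $q(1)\ge0$, and $q(0)=\|\bar G(-1)\|^2\ge0$ by Lemma~\ref{lem:Q}(iii). Therefore
\[
q(\tfrac12)=\frac{q(0)+q(1)}2+\frac{p(0)-p(\frac12)}2\ge-\frac{80\lambda d^2}n>-0.15\lambda .
\]
This contradicts (\ref{eq:half}) and proves (b).

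\medskip\noindent\textbf{Part (c).} Take $D=d/C$, with the constant $C$ of Lemma~\ref{lem:null}. Then $D\ge1$ for a suitable $d_0$. Let $L$ be the largest power of two not exceeding $\max\{\lambda D^2/4096,\lambda^2/(16M^2)\}$, so that $L\asymp\mu^2$.

Split the regimes into at most $T/L+m+1$ intervals of length at most $L$. Call an interval $I$ bad if $|I|\ge2$ and $R(u_I)>\sqrt L$. Halve bad intervals, as evenly as possible, until none remains. On each final interval, $r=u_I-\bar u_I$ satisfies $R(r)\le2\sqrt L$. With $h=\beta-\beta^*$, the inequality
\[
2\ip rh_I\le\tfrac12\|h\|_I^2+\lambda N_I
\]
has a certificate of order $d$. If $L\le\lambda D^2/4096$, this follows from Lemma~\ref{lem:null} and (\ref{eq:noise}). Otherwise $2MR(r)\le\lambda$. Summation by parts then writes $\lambda N_I-2\ip rh_I$ as a sum of terms $\lambda z_t+2\theta_t\sum_{s\le t}r_s$. Each is nonnegative on $\F$ and involves one date.

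Add $2\bar u_I\sum_{t\in I}h_t\preceq\frac12\|h\|_I^2+2|I|\bar u_I^2$, sum over the final intervals, and use (\ref{eq:truth}). This gives
\[
\Delta_d\le m\lambda+2\sum_{I\text{ final}}|I|\bar u_I^2 .
\]
By the Gaussian maximal inequality, a given interval obtained by $g$ halvings is bad with probability at most $2\exp(-2^{g-1})$. A final interval is either an initial one or a half of a bad one. By the Cauchy--Schwarz inequality, the expected contribution of each initial interval to the last sum is at most
\[
1+\sum_{g\ge0}2^{g+1}\{6\exp(-2^{g-1})\}^{1/2}<\infty .
\]
The sum is therefore $O_p(1+T/L)$, which proves (c).
\end{proof}

\subsection*{Appendix D: Proof of Theorem~\ref{thm:level}}

\begin{proof}
\textbf{Upper bounds.} By Lemma~\ref{lem:exact}(ii), on $\Ev$ the polynomial $f-f^*$ coincides on $\V$ with a sum $\sigma$ of squares of polynomials of degree at most $D=O_p(\rho_T)$. Thus $d^*=O_p(\rho_T)$.

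To bound $d_{\rm L}$, write $f-f^*-\sigma$ in the variables $(\beta_1,\theta,z)$. Reduce it by the rules $z_t^2\mapsto z_t$ and $z_t\theta_t\mapsto\theta_t$, neither of which raises the degree. The functions $1,z_t,\theta_t,\theta_t^2,\dots$ are linearly independent on $\{(0,0)\}\cup(\{1\}\times\mathbb R)$, and $\V$ is a product of such sets and a line. The reduced polynomial is therefore zero. Hence, modulo $z_t^2=z_t$,
\[
f-f^*=\sigma+\sum_tp_t(1-z_t)\theta_t,\qquad\deg p_t\le2D-2 .
\]
Each $p_t$ is a difference of two sums of squares, both of degree at most $2D-2$. Also $\pm(1-z_t)\theta_t=(1-z_t)^2(Mz_t\pm\theta_t)$ modulo $z_t^2=z_t$. This gives a Lasserre certificate at level $D+1$, so $d_{\rm L}=O_p(\rho_T)$.

\textbf{Lower bounds.} We have $\rho_T\to\infty$, and $d^*\le d_{\rm L}+1$ by Remark~\ref{rem:cover}. It is enough to show that $P(d^*\le d_T)\to0$ for every integer sequence $1\le d_T=o(\rho_T)$.

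If $m=0$, then $\mu=o(\sqrt T)$ by A2, and Theorem~\ref{thm:gap}(a) applies. If $m\ge1$, every subsequence has a further subsequence along which $\lambda/(J_{\min}\sqrt T)$ either tends to zero or is bounded away from zero. In the first case $\rho_T\asymp\sqrt{T/\lambda}$ and $\lambda/M=o(\sqrt T)$, so Theorem~\ref{thm:gap}(a) applies again. In the second case $\rho_T\asymp\sqrt\lambda/J_{\min}$, so Theorem~\ref{thm:gap}(b) applies. In each case $P(\Delta_{d_T}>0)\to1$, as required.
\end{proof}

\end{document}
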